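# Dimension-Free Resampling under Covariate Shift by Reversible Kernel Mean Matching

Claude

*Autonomous unpublished manuscript*

Given labeled training points and unlabeled test points, we ask whether one can select a subset of the training data whose *entire joint distribution* is close to that of a labeled test sample. We assume that the unknown log density ratio lies in the reproducing kernel Hilbert space of a bounded kernel, and that an upper bound on the ratio is known. We give a one-pass randomized form of kernel mean matching for which the total Kullback–Leibler divergence of the selected sample is $O(1+R^2\log T)$. Here $R$ is the norm of the log ratio and $T$ is the number of points processed. The bound does not otherwise depend on the domain, the training distribution or the labels. It also holds for arbitrary fixed points, provided that they enter the test set independently, with probabilities bounded below one half. For independent samples, a logarithmic source condition and enough test points give vanishing total variation error at nearly the yield of rejection sampling with a known ratio. In contrast, drawing independently from any distribution estimated with $n$ test points yields $O((n\log n)^{2/3})$ points in the worst case. Finally, we prove that kernels are necessary as well as sufficient. For every class of shifts, the best possible divergence under small shifts equals, up to logarithmic factors, the squared radius of the smallest kernel ball containing the class.

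## 1 Introduction

Under *covariate shift* [Shimodaira, 2000], we observe $n_{\rm tr}$ labeled examples from $\mathrm P_{\rm tr}$ and $n_{\rm te}$ unlabeled examples from $\mathrm P_{\rm te}$. The two distributions share the conditional law $\mathrm P(y|x)$. If the ratio $\beta=d\mathrm P_{\rm te}/d\mathrm P_{\rm tr}$ were known and bounded by $B$, rejection sampling would produce about $n_{\rm tr}/B$ independent labeled examples from $\mathrm P_{\rm te}$. Every method designed for unshifted data would then apply, together with its guarantees.

Kernel mean matching (KMM) [Huang et al., 2007, Gretton et al., 2009] treats an unknown ratio without estimating densities. It weights the training points so that their mean in a reproducing kernel Hilbert space (RKHS) approaches that of the test points. Its guarantees are free of the dimension, but they concern averages of losses which lie in the RKHS, or are well approximated in it [Yu and Szepesvári, 2012]. Several common tasks need more.

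1. A classifier is evaluated under the zero-one loss, and nothing is known about the regularity of the labels.
2. A calibration or testing procedure depends on the joint distribution of its input.
3. A learning algorithm is available only as a black box for independent, unweighted examples.

For algorithms which do not accept weights, Gretton et al. [2009] suggest resampling. We study whether mean matching can then reproduce the whole test sample, with a guarantee that remains free of the dimension.

The closest results we know are the following. Thams et al. [2023] transfer hypothesis tests through resamples of size $o(\sqrt{n_{\rm tr}})$ when the weights are known or accurately estimated, and through rejection sampling when the ratio is known and bounded. Adil and Błasiok [2025] assume, as we do, that $\log\beta$ lies in an RKHS and that the labels are arbitrary. They estimate one bounded expectation to accuracy $\epsilon$ with a sample size of order $\epsilon^{-8}$. Root-$n$ estimates of a single expectation are also available under smoothness assumptions on the regression function [Hirshberg et al., 2019, Holzmann and Meister, 2024].

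We work in a model which contains the independent sampling model, but places no distribution on the data.

**Assumption 1** *A pool $(x_1,y_1),\dots,(x_T,y_T)$ is fixed arbitrarily. Point $t$ is a test point if $I_t=1$ and a training point if $I_t=0$. The $I_t$ are independent, with*

$$\frac{\mathrm P\{I_t=1\}}{\mathrm P\{I_t=0\}}=\rho_t\,e^{\theta(x_t)}\le e^{-2\tau}. \tag{1}$$

*The numbers $\rho_t>0$ and $\tau\in(0,1]$ are known. The unknown function $\theta$ lies in an RKHS $\mathcal F$ whose kernel satisfies $k(x_t,x_t)\le1$.*

Our main result, Theorem 4, selects a set of training points whose law is within divergence $O(1+\|\theta\|^2\log T)$ of the law of the test set, for fixed $\tau$. This is the cost of the whole set, although the set may contain a constant fraction of the pool. The procedure maintains a noisy difference of feature sums. One choice of the noise would make its output *exactly* correct, so we pay only for starting from a different one. The procedure is a new form of mean matching, and we make no claim about the original KMM quadratic program.

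Several ingredients have precedents. The invariance behind the procedure is of the same type as the output theorem for reversible queues [Burke, 1956, Kelly, 1979]. Updating a Gaussian vector along one direction at a time, while preserving its law, is the idea of Liu et al. [2022]. Related balancing walks match kernel means in kernel thinning [Dwivedi and Mackey, 2021]. Rosenbaum [1984] removes a logistic parameter by conditioning on its sufficient statistic, and Barber and Janson [2022] condition on a randomly perturbed one. Mixing in an exponential tail to bound a density ratio is related to a smoothing device in differential privacy [Zou, 2026].

Section 2 relates Assumption 1 to independent samples. Section 3 presents the procedure and the main theorem. Section 4 gives risk bounds, effective sample sizes, and a lower bound for methods based on weights. Section 5 shows that kernels are necessary, and Section 6 gives examples. The longer proofs are collected at the end.

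## 2 Sample Selection

### 2.1 Selection rules

A *selection rule* observes $x_1,\dots,x_T$ and $I=(I_1,\dots,I_T)$. It returns a possibly random $O\in\{0,1\}^T$ with $O_tI_t=0$ for every $t$. The points with $O_t=1$ are *kept*. They are training points, so their labels are available.

Our aim is for $O$ to have nearly the law of $I$. Equality of the two laws forces $\mathrm P\{I_t=1\}\le1/2$, which explains the inequality in (1). All our guarantees concern the marginal law of the output, which is not independent of the test points used to produce it.

We write $\mathrm{KL}(O\|I)$ for the Kullback–Leibler divergence between the two laws, and $\mathrm{TV}$ for the largest difference between the probabilities of an event. The letters $c,C$ denote positive absolute constants.

### 2.2 Forming a pool from two samples

Suppose we are given independent samples from $\mathrm P_{\rm tr}$ and $\mathrm P_{\rm te}$. Fix $\rho>0$ and let $\lambda=\rho/(1+\rho)$. Toss $T$ independent coins $I_t$ of mean $\lambda$. In position $t$, place the next test example if $I_t=1$, and the next training example otherwise. For the analysis we extend both samples to infinite sequences, and we declare failure if the coins call for more examples than are available.

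Now condition on all the $(x_t,y_t)$, including the unobserved labels. Since $\mathrm P(y|x)$ is shared, the $I_t$ are independent with odds $\rho\beta(x_t)$. Thus Assumption 1 holds with $\rho_t=\rho$ and $\theta=\log\beta$, provided that $\log\beta\in\mathcal F$ and $\rho B\le e^{-2\tau}$.

The normalization of $\beta$ causes no difficulty. If $\beta\propto e^g$ with $g\in\mathcal F$ and $k(x,x)\le1$, then $\log\beta$ has norm at most $2\|g\|$ for the kernel $(1+k)/2$.

## 3 Distribution Matching

### 3.1 Reversible kernel mean matching

Let $\Phi$ be the feature map. We pad the features to unit length by setting

$$v_t=\big(\Phi(x_t),\ \sqrt{1-k(x_t,x_t)}\;e_t\big)\in\mathcal F\oplus\mathbb R^T,$$

where $e_t$ is the $t$th coordinate vector. Let $V$ be the span of the $v_t$, and let $\vartheta$ be the projection of $(\theta,0)$ onto $V$. Then $V$ is finite dimensional, $\langle\vartheta,v_t\rangle=\theta(x_t)$, and $\|\vartheta\|\le\|\theta\|$.

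Fix a tolerance $\eta\in(0,1]$ and define

$$s^2=\frac{2}{\tau^2}\log\frac{2T}{\eta\tau^2},\qquad \varphi(w)=e^{-w^2/(2s^2)},$$

$$c_t(0)=1,\qquad c_t(j)=\frac{\eta\tau}{T}(\rho_te^{\tau})^j\quad(j\ge1),\qquad m_t(w)=\sum_{j\ge0}c_t(j)\,\varphi(w-j).$$

The procedure takes an initial state $D_0\in V$ and integers $\xi_1,\dots,\xi_T\ge0$. **By default, $D_0\sim\mathcal N(0,s^2\mathrm{Id})$ and every $\xi_t=0$.** For $t=1,\dots,T$, it performs three steps.

1. Set $w=\langle D_{t-1},v_t\rangle+\xi_t$.
2. If $I_t=1$, set $O_t=0$. Otherwise set $O_t=1$ with probability
$$a_t(w)=\rho_t\,m_t(w-1)/m_t(w), \tag{2}$$
and $O_t=0$ with the remaining probability. Put $w'=w+I_t-O_t$.
3. Draw $\xi'_t=j$ with probability $c_t(j)\varphi(w'-j)/m_t(w')$, and set
$$D_t=D_{t-1}+(I_t-O_t+\xi_t-\xi'_t)\,v_t .$$

To see the relation to KMM, ignore the terms with $j\ge1$. Then $D_t-D_0$ is the feature sum of the test points minus that of the kept points, and (2) becomes

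$$\rho_t\exp\Big(\frac{\|D_{t-1}\|^2-\|D_{t-1}-v_t\|^2}{2s^2}\Big).$$

A point is therefore favored when keeping it reduces a randomly perturbed KMM objective. This expression can exceed one, which the terms with $j\ge1$ prevent.

**Lemma 2** *For all $t$ and all real $w$, we have $a_t(w)\le1$.*

The proof is in Section 8. The procedure uses neither $\theta$ nor its norm. It requires the kernel matrix, one Gaussian vector, $O(T^2)$ further arithmetic operations, and the one-dimensional series $m_t$.

### 3.2 An exact invariance

Under (1), we have

$$\sum_{j\ge1}c_t(j)e^{j\theta(x_t)}\le\frac{\eta\tau}{T}\sum_{j\ge1}e^{-\tau j}\le\frac\eta T . \tag{3}$$

We may therefore define a probability distribution on the nonnegative integers by $\nu_t^\theta(j)\propto c_t(j)e^{j\theta(x_t)}$.

**Lemma 3** *Let Assumption 1 hold. Suppose that $D_0\sim\mathcal N(s^2\vartheta,s^2\mathrm{Id})$ and $\xi_t\sim\nu_t^\theta$, independently of each other and of $I$. Then $O$ has exactly the law of $I$.*

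**Proof:** We show by induction that $D_t$ has the law of $D_0$, that it is independent of $(O_1,\dots,O_t)$, and that $(O_1,\dots,O_t)$ has the law of $(I_1,\dots,I_t)$.

Write $\theta_t=\theta(x_t)$. The coordinate $u=\langle D_{t-1},v_t\rangle$ has density proportional to $e^{\theta_tu}\varphi(u)$. It is independent of the earlier outputs and of the part of $D_{t-1}$ orthogonal to $v_t$, which step $t$ neither reads nor changes. With $w=u+\xi_t$, the density of $(w,\xi_t,I_t)$ at $(w,j,i)$ is proportional to

$$e^{\theta_t(w+i)}\rho_t^{\,i}\,m_t(w)\ \cdot\ \frac{c_t(j)\varphi(w-j)}{m_t(w)} . \tag{4}$$

The first factor describes $(w,I_t)$. The second is the conditional law of $\xi_t$, and does not involve $\theta$.

Step 2 only moves mass between the states $(w-1,1)$ and $(w,0)$. The mass leaving the first is $e^{\theta_tw}\rho_tm_t(w-1)$. The mass leaving the second is $e^{\theta_tw}m_t(w)a_t(w)$. By (2) these are equal, whatever the value of $\theta_t$. Hence $(w',O_t)$ has the law of $(w,I_t)$.

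Step 3 draws from the second factor of (4), so $(w',\xi_t',O_t)$ has the law of $(w,\xi_t,I_t)$. Since $\langle D_t,v_t\rangle=w'-\xi'_t$, the pair $(D_t,O_t)$ has the same product law as $(D_{t-1},I_t)$. It was computed from variables which are jointly independent of the earlier outputs. This completes the induction. ∎

### 3.3 The cost of an unknown shift

The inputs in Lemma 3 depend on $\theta$, but the steps of the procedure do not. It remains to compare these inputs with the default ones.

**Theorem 4** *Let Assumption 1 hold, run the procedure with its default inputs, and set*

$$\Delta=\frac{\|\theta\|^2}{\tau^2}\log\frac{2T}{\eta\tau^2}+\eta .$$

*Then $O_tI_t=0$ for all $t$, and*

$$\mathrm{KL}(O\|I)\le\Delta . \tag{5}$$

*Moreover, for every $E\subseteq\{0,1\}^T$,*

$$\mathrm P\{O\in E\}\le e^{\Delta}\,\mathrm P\{I\in E\}^{1/2}. \tag{6}$$

**Proof:** Let $\mu_0$ be the law of $O$ under the default inputs, and let $\mu$ be the law of $I$. Let $\mu_1$ be the law of $O$ when $D_0\sim\mathcal N(s^2\vartheta,s^2\mathrm{Id})$ and all $\xi_t=0$.

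The law $\mu_1$ arises from the setting of Lemma 3 by conditioning on $\xi_1=\dots=\xi_T=0$. By (3), this event has probability at least $(1+\eta/T)^{-T}\ge e^{-\eta}$. Thus $\mu_1\le e^\eta\mu$ pointwise.

The laws $\mu_0$ and $\mu_1$ are the images of $\mathcal N(0,s^2\mathrm{Id})$ and $\mathcal N(s^2\vartheta,s^2\mathrm{Id})$ under the same Markov kernel. These Gaussians have divergence $s^2\|\vartheta\|^2/2$, and their likelihood ratio has second moment $e^{s^2\|\vartheta\|^2}$. Data processing gives

$$\mathrm{KL}(\mu_0\|\mu)\le\mathrm{KL}(\mu_0\|\mu_1)+\eta\le s^2\|\theta\|^2/2+\eta=\Delta .$$

The Cauchy–Schwarz inequality gives $\mu_0(E)\le e^{s^2\|\theta\|^2/2}\mu_1(E)^{1/2}\le e^\Delta\mu(E)^{1/2}$. ∎

Since the pool is fixed, the event $E$ may depend on all the labels. For instance, suppose that a learning algorithm fails with probability at most $\delta^2e^{-2\Delta}$ when given the labeled test set. Then it fails with probability at most $\delta$ when given the kept set. The kernel may also be chosen after seeing $x_1,\dots,x_T$, as long as the choice does not use $I$.

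## 4 Risk Estimates

### 4.1 Transductive bounds

The transductive bound of Gretton et al. [2009] requires the loss to belong to an RKHS. With the RKHS assumption placed on the shift, boundedness of the loss suffices.

**Corollary 5** *In the setting of Theorem 4, let $\bar n=\sum_t\mathbf E I_t$. Let $\mathcal G$ be a class of losses with values in $[0,1]$ which has at most $M$ distinct restrictions to the pool. For $\delta\in(0,1)$, put $u=\log(2M)+2\Delta+2\log(2/\delta)$. With probability at least $1-\delta$,*

$$\sup_{l\in\mathcal G}\Big|\frac1{\bar n}\sum_tO_t\,l(x_t,y_t)-\frac1{\bar n}\sum_tI_t\,l(x_t,y_t)\Big|\le\sqrt{\frac{8u}{\bar n}}+\frac{4u}{3\bar n}.$$

**Proof:** Let $E$ be the set of $z\in\{0,1\}^T$ such that, for some $l\in\mathcal G$,

$$\Big|\sum_t(z_t-\mathbf EI_t)\,l(x_t,y_t)\Big|>\sqrt{2\bar nu}+2u/3 .$$

Bernstein's inequality gives $\mathrm P\{I\in E\}\le2Me^{-u}=e^{-2\Delta}\delta^2/4$. By (6), $\mathrm P\{O\in E\}\le\delta/2$. When neither $I$ nor $O$ lies in $E$, the claim follows from the triangle inequality. ∎

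For fixed $\tau,\eta,\delta$ and the zero-one loss of a class of VC dimension $h\ge1$, the error is of order $\sqrt{(h+\|\theta\|^2)\log T/\bar n}$. This holds for every labeling of the pool.

### 4.2 Independent samples and the effective sample size

We return to Section 2.2. Throughout this subsection, $\mathcal F$ is separable, $k(x,x)\le1$, $\log\beta\in\mathcal F$, and a bound $\beta\le B$ is known. Put

$$N=\min\{n_{\rm te},\ n_{\rm tr}/B\}.$$

We compare the output with $\mathrm P_{\rm te}^{\,r}$, the law of $r$ independent *labeled* test examples. Failure counts as error.

**Corollary 6** *Let $\|\log\beta\|\le R$ and $1\le r\le N/24$. There is a procedure, which does not use $R$, whose output $Z$ consists of $r$ training examples or a failure symbol, and*

$$\mathrm{TV}(Z,\mathrm P^{\,r}_{\rm te})\le C\sqrt{\frac{r\,(1+R^2\log n_{\rm tr})}{N}}+Ce^{-cr}.$$

This bound is uniform over all domains, kernels, training distributions and conditional label distributions. For a fixed pair of distributions, a weak additional condition removes the logarithm and gives the optimal constant in $n_{\rm tr}$. Let $(\mu_i,\psi_i)$ be the positive eigenvalues and orthonormal eigenvectors of $\Sigma=\mathbf E_{\rm tr}[\Phi(x)\otimes\Phi(x)]$.

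**Theorem 7** *Fix $\epsilon\in(0,1)$. There is a procedure with the following property. For every fixed pair of distributions as above which satisfies*

$$\sum_i\langle\log\beta,\psi_i\rangle^2\log(1/\mu_i)<\infty, \tag{7}$$

*and whenever $r\to\infty$ with $r\le(1-\epsilon)N$, it selects $r$ training examples with $\mathrm{TV}(Z,\mathrm P_{\rm te}^{\,r})\to0$.*

Condition (7) is weaker than every polynomial source condition. When $B$ is the essential supremum of $\beta$, the size $n_{\rm tr}/B$ cannot be improved by any selection of training examples without repetition, even if $\beta$ is known. Indeed, suppose $r\ge(1+\epsilon)n_{\rm tr}/B$, and let $A=\{\beta>B/(1+\epsilon/2)\}$. By the law of large numbers, a test sample of size $r$ has more points in $A$, by a fixed factor, than the entire training sample.

### 4.3 A limit on resampling from weights

Our decisions to keep points depend on one another. The next result shows that independent resampling cannot achieve the same yield.

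**Proposition 8** *Let $\mathcal X=\mathbb N$ and $k(x,x')=\mathbf 1\{x=x'\}$. Consider any method which computes a distribution $\hat Q$ from the two samples and then returns $r$ independent draws from $\hat Q$. The method may be randomized and may know $\mathrm P_{\rm tr}$. Suppose that $n_{\rm te}\to\infty$ and*

$$r\big/(n_{\rm te}\log n_{\rm te})^{2/3}\to\infty .$$

*Then its worst total variation error, over pairs with $\beta\le2$ and $\|\log\beta\|\le1$, is at least $1/2-o(1)$.*

This covers resampling with replacement from KMM weights. It also covers rejection sampling of fresh training points with any estimated ratio. On the same class, with $n_{\rm tr}=n_{\rm te}=n$, Corollary 6 gives vanishing error whenever $r\to\infty$ and $r=o(n/\log n)$.

## 5 The Connection to Factorization Norms

### 5.1 Two measures of a class of shifts

One might hope that some method other than mean matching gives a guarantee like (5) on a much larger class than an RKHS ball. We now rule this out for guarantees which shrink quadratically with the size of the shift.

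Let $\Theta$ be any nonempty set of real functions on $\mathcal X$. For a finite set $U\subseteq\mathcal X$, consider the smallest $R$ for which some kernel on $U$, with diagonal at most one, gives every restriction $\theta|_U$ norm at most $R$. Let $\gamma_T(\Theta)$ be the supremum of this radius over $|U|\le T$. The radius is the factorization norm $\gamma_2$ of the matrix $(\theta(x))_{\theta\in\Theta,\,x\in U}$.

Our second measure makes no reference to kernels. Fix $\rho\in(0,1/e]$. Draw $T'$ points independently and uniformly from $U$, and assign them independently to the test set with odds $\rho e^{\alpha\theta(x)}$. Let $N^I,N^O\in\mathbb Z^U$ count the test points and the kept points at each element of $U$. The *cost* of a selection rule is

$$\sup_{\theta\in\Theta}\ \limsup_{\alpha\downarrow0}\ \alpha^{-2}\,\mathrm{KL}(N^O\|N^I).$$

The rule may know $U$, $\rho$ and $\Theta$, but not $\alpha$ or $\theta$. Take the infimum of the cost over all rules, and then the supremum over $|U|\le T$ and $T'\le T$. Call the result $\kappa_T(\Theta)$.

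### 5.2 From an arbitrary selection rule to a kernel

**Theorem 9** *For every class $\Theta$ and every $T\ge1$,*

$$\frac{\rho\,\gamma_T(\Theta)^2}{500\log^2(eT)}\ \le\ \kappa_T(\Theta)\ \le\ C\,\gamma_T(\Theta)^2\log(eT).$$

The definition of $\kappa_T$ asks a rule to handle only infinitesimal shifts of known uniform distributions. Theorem 9 turns such rules into a kernel on every pool of $T$ points. Theorem 4 then applies to that pool, however it was generated, and to every shift in the absolutely convex hull of $\Theta$ which satisfies (1). For fixed $\rho,\tau,\eta$, the resulting divergence is

$$O\big(1+\kappa_T(\Theta)\log^3(eT)\big).$$

In this sense reversible KMM, with a suitable kernel, is within logarithmic factors of every selection rule on every class of shifts. For finite $\Theta$, such a kernel is found by a semidefinite program: minimize $\max_xK_{xx}$ subject to $K\succeq\theta\theta^\top$ for all $\theta\in\Theta$, and rescale.

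## 6 Examples

**Selection by distance.** One biasing scheme of Gretton et al. [2009] retains a point with probability proportional to $\exp(-\gamma\|x-\bar x\|^2)$. Treat $\bar x$ as fixed, and suppose that the data and $\bar x$ lie in the unit ball. Up to a constant, the log ratio is linear in the features $(x,\|x\|^2)/\sqrt2$, with norm $O(\gamma)$. Corollary 6 then gives the same bound in every dimension.

**Discontinuous selection.** Let $\theta=\sum_ia_i\mathbf 1_{A_i}$, where the $A_i$ are unknown axis-parallel boxes in $\mathbb R^d$ and $\sum_i|a_i|\le S$. This includes sums of decision trees. We choose the kernel from the pool.

Replace each coordinate by its rank, giving equal values equal ranks, and put $L=1+\lceil\log_2T\rceil$. Each point lies in $L^d$ products of dyadic rank intervals. Use the indicators of these products, multiplied by $L^{-d/2}$, as features. On the pool, every box is a disjoint union of at most $(2L)^d$ such products. Hence $\|\theta\|\le S(\sqrt2L)^d$. Under (1), and for fixed $d,\tau,\eta$, Theorem 4 gives total divergence $O(1+S^2\log^{2d+1}T)$. No continuity of the shift and no density for the covariates is needed.

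## 7 Conclusion

When the log density ratio lies in an RKHS, matching feature sums by reversible moves reproduces the law of the labeled test set, at a total cost of $O(1+R^2\log T)$. The labels are unrestricted, and the dimension enters only through $R$. Independent resampling from weights is polynomially worse in the worst case. For guarantees which scale with the size of the shift, no selection rule improves on the best kernel by more than logarithmic factors.

Two questions remain open here. We do not know whether the logarithm in Theorem 4 is necessary. Also, the lower bound in Theorem 9 concerns small shifts, so it does not characterize the classes on which a fixed nonzero error can be attained.

## 8 Proofs

**Proof of Lemma 2.** Write $\rho=\rho_t$, $m=m_t$ and $q=(\eta\tau/T)(1-e^{-\tau})$. Since $1-e^{-\tau}\ge\tau/2$, the choice of $s$ gives $qe^{\tau^2s^2/2}\ge1$. Comparing the coefficients of $\varphi(w-j)$ gives

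$$m(w)-\rho\,m(w-1)\ge\varphi(w)-\rho\varphi(w-1)+q\sum_{j\ge1}(\rho e^\tau)^j\varphi(w-j).$$

Put $z=\rho\varphi(w-1)/\varphi(w)$. After division by $\varphi(w)$, the right side equals

$$1-z+q\sum_{j\ge1}z^j\exp\Big(\tau j-\frac{j(j-1)}{2s^2}\Big).$$

This is nonnegative if $z\le1$. If $z>1$, consider $j=\lceil\tau s^2\rceil$. Since $j-1\le\tau s^2$, the exponent is at least $\tau j/2\ge\tau^2s^2/2$. This term alone therefore contributes at least $z^j\ge z$. ∎

**Proof of Corollary 6.** Form a pool with $\rho=1/(eB)$ and $T=\lfloor N/(6\lambda)\rfloor$, and run the procedure with $\tau=1/2$ and $\eta=1$. Then $T\le n_{\rm tr}$, so $\Delta\le C(1+R^2\log n_{\rm tr})$. The expected numbers of test and training examples used are at most $n_{\rm te}/2$ and $n_{\rm tr}/2$. By Chernoff's bound, we run out of data with probability at most $2e^{-N/6}$. We analyze the procedure on the extended samples and add this probability at the end.

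Let $Z_t=(x_t,y_t)$ if $O_t=1$, and let $Z_t$ be blank otherwise. Define $Z_t^*$ in the same way from $I_t$. Averaging (5) over the pool and applying data processing gives

$$\mathrm{KL}\big((Z_t)_{t\le T}\,\|\,(Z^*_t)_{t\le T}\big)\le\Delta .$$

The $Z_t^*$ are independent. Each is a labeled draw from $\mathrm P_{\rm te}$ with probability $\lambda$, and blank otherwise.

Form $J=\lfloor T/b\rfloor$ disjoint blocks of $b=\lceil2r/\lambda\rceil$ positions. Since $r\le N/24$, we have $J\ge\max\{1,cN/r\}$. Divergence from a product measure is at least the sum of the divergences of the block marginals. By convexity, a uniformly chosen block therefore has divergence at most $\Delta/J$ from a block of the $Z_t^*$.

Return the first $r$ nonblank entries of the chosen block, or fail if there are fewer. For the $Z^*_t$, failure has probability at most $e^{-r/4}$, and conditionally on success the output has law $\mathrm P_{\rm te}^{\,r}$. By Pinsker's inequality, the total error is at most

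$$\sqrt{\Delta/(2J)}+e^{-r/4}+2e^{-N/6}.\qquad\blacksquare$$

**Proof of Theorem 7.** Let $\theta$ be the projection of $\log\beta$ onto the closed span of the $\psi_i$. It equals $\log\beta$ almost everywhere under both distributions.

*A pilot estimate.* Set aside $b=\lfloor\sqrt r\rfloor$ points of each sample. Using the variational form of the divergence, as in Nguyen et al. [2010], let $\hat\theta$ minimize

$$\frac1b\sum_{i\le b}e^{g(x_i^{\rm tr})}-\frac1b\sum_{i\le b}g(x_i^{\rm te})+b^{-1/4}\|g\|^2$$

over $g\in\mathcal F$. Put $h=\hat\theta-\theta$ and

$$\zeta=\frac1b\sum_{i\le b}\big(\beta(x_i^{\rm tr})\Phi(x_i^{\rm tr})-\Phi(x_i^{\rm te})\big).$$

The vector $\zeta$ has mean zero and $\mathbf E\|\zeta\|^2\le(B+1)/b$. Comparing the objective at $\hat\theta$ and at $\theta$ gives

$$\frac1b\sum_{i\le b}\big[\beta\,(e^h-1-h)\big](x_i^{\rm tr})+b^{-1/4}\big(\|h\|^2+2\langle h,\theta\rangle\big)\le\|\zeta\|\,\|h\|. \tag{8}$$

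The first term is nonnegative. It follows that $\|h\|\le2\|\theta\|+o_P(1)$ and

$$\|h\|^2\le2|\langle h,\theta\rangle|+O_P(b^{-1/4}). \tag{9}$$

Since $\|h\|^2+2\langle h,\theta\rangle\ge-\|\theta\|^2$, the first term of (8) is $O_P(b^{-1/4})$. Now $|h(x)|\le\|h\|$ and $\beta\ge e^{-\|\theta\|}$ almost everywhere, so $b^{-1}\sum_ih(x_i^{\rm tr})^2=O_P(b^{-1/4})$. The empirical version of $\Sigma$ has Hilbert–Schmidt error $O_P(b^{-1/2})$. Hence $\langle h,\Sigma h\rangle=O_P(b^{-1/4})$.

Let $\theta_b$ be the part of $\theta$ on eigenvalues below $b^{-1/8}$. Then

$$|\langle h,\theta\rangle|\le\|h\|\,\|\theta_b\|+b^{1/16}\|\theta\|\,\langle h,\Sigma h\rangle^{1/2}.$$

Together with (9), this gives $\|h\|^2\le4\|\theta_b\|^2+O_P(b^{-1/16})$. Condition (7) implies $\|\theta_b\|^2\log b\to0$. Thus $\|h\|^2\log r\to0$ in probability.

*Selection.* Form a pool from the remaining data, with

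$$\tau=\epsilon/6,\qquad\rho=e^{-2\tau}/B,\qquad T=\lceil e^\tau r/\lambda\rceil .$$

The expected numbers of test and training examples used are $e^\tau r+O(1)$ and $e^{3\tau}Br+O(1)$. Since $e^{3\tau}(1-\epsilon)<1$ and $b=o(r)$, the data suffice with probability tending to one. The pool also contains at least $r$ test points with probability tending to one.

Run the procedure with $\eta=1/T$ and $\rho_t=\rho e^{\hat\theta(x_t)}$, and return the first $r$ kept examples. Given the pilot and the pool, Assumption 1 holds with unknown function $-h$. Therefore $\Delta=O(\|h\|^2\log T)+1/T$, which tends to zero in probability. Pinsker's inequality and bounded convergence complete the proof. ∎

**Proof of Proposition 8.** We use the following result on identity testing [Valiant and Valiant, 2017]. A known distribution on $M$ symbols can be distinguished from all distributions at $L_1$ distance greater than $\varepsilon$, with error probability at most $1/3$, from $C\sqrt M/\varepsilon^2$ draws. By repetition, the error tends to zero when the number of draws is of larger order.

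Write $n=n_{\rm te}$, $M=\lceil(n\log n)^{2/3}\rceil$ and $a=1/(4\sqrt M)$. Let the labels be constant, and let $P=\mathrm P_{\rm tr}$ be uniform on $\{1,\dots,2M\}$. For $\sigma\in\{\pm1\}^M$, set $\chi_\sigma(2j)=\sigma_j$ and $\chi_\sigma(2j-1)=-\sigma_j$, with $\chi_\sigma=0$ elsewhere. The test distribution is $Q_\sigma=(1+a\chi_\sigma)P$. It satisfies $\beta\le2$ and $\|\log\beta\|^2\le2M(2a)^2\le1$.

Put $\varepsilon=r^{-1/4}$. Since $r/M\to\infty$, we have $\varepsilon=o(M^{-1/4})$, $r\varepsilon^2/\sqrt M\to\infty$ and $ra^2\to\infty$. Let $E_\sigma$ be the event that an $r$-sample passes the identity test for $Q_\sigma$ at distance $\varepsilon$, and that its average of $\chi_\sigma$ is at least $a/2$. For the test, all symbols above $2M$ are merged into one.

Uniformly in $\sigma$, this event has probability $1-o(1)$ under $Q_\sigma^r$. For the output of the method, its probability is at most

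$$\mathrm P\big\{\|\hat Q-P\|_1\le\varepsilon+a,\ \ \mathbf E_{\hat Q}\chi_\sigma\ge a/4\big\}+o(1). \tag{10}$$

Now draw $\sigma$ uniformly. Let $n_j$ be the number of test points at $2j$ minus the number at $2j-1$. Given $\sigma$, it has mean of absolute value $na/M\le1$ and variance at most $n/M$. Bernstein's inequality gives $\max_j|n_j|\le CM^{1/4}$ with probability $1-o(1)$.

Condition on such data, and on a $\hat Q$ with $\|\hat Q-P\|_1\le\varepsilon+a$. The $\sigma_j$ are then independent. Their means are $\tanh(n_j\operatorname{artanh}a)$, which is $O(aM^{1/4})$ uniformly in $j$. Moreover,

$$\mathbf E_{\hat Q}\chi_\sigma=\sum_j\sigma_jd_j,\qquad d_j=\hat Q(2j)-\hat Q(2j-1),\qquad\sum_j|d_j|\le\varepsilon+a=o(M^{-1/4}).$$

Couple the $\sigma_j$ with independent fair signs $\sigma_j'$ so that $\mathbf E|\sigma_j-\sigma'_j|=|\mathbf E\sigma_j|$. Then $\mathbf E|\sum_j(\sigma_j-\sigma_j')d_j|=o(a)$. By symmetry, $\sum_j\sigma'_jd_j\le0$ with probability at least $1/2$. The average of (10) over $\sigma$ is therefore at most $1/2+o(1)$, and some $\sigma$ gives error at least $1/2-o(1)$. ∎

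For Theorem 9 we need the dual form of the factorization norm.

**Theorem 10** [Lee et al., 2008] *For a finite real matrix $G$, let $\gamma_2(G)$ be the least $R$ such that $G_{ix}=\langle a_i,\phi_x\rangle$ for vectors with $\|a_i\|\le R$ and $\|\phi_x\|\le1$. Then $\gamma_2(G)$ is the maximum, over probability vectors $q$ and $p$, of the sum of the singular values of $\operatorname{diag}(q)^{1/2}\,G\operatorname{diag}(p)^{1/2}$.*

**Proof of Theorem 9.**

*Upper bound.* Fix $U$, $T'\le T$, and a kernel on $U$ which gives every $\theta\in\Theta$ norm at most $R$. Run the procedure with $\tau=1/4$, $\eta=1$ and the default $D_0$. This time draw $\xi_t\sim\nu_t^0$, which requires no knowledge of $\theta$.

For $\alpha R\le1/2$, condition (1) holds for every shift between $0$ and $\alpha\theta$. The corresponding distributions $\nu_t$ form an exponential family, with variance at most $(\tau/T')\sum_jj^2e^{-\tau j}\le C/T'$. Taylor's formula for the log partition function gives $\mathrm{KL}(\nu_t^0\|\nu_t^{\alpha\theta})\le C\alpha^2R^2/T'$. By Lemma 3 and data processing, for every pool,

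$$\mathrm{KL}(O\|I)\le\tfrac12s^2\alpha^2R^2+C\alpha^2R^2\le C\alpha^2R^2\log(eT).$$

Averaging over the pool and passing to counts preserves this bound.

*Lower bound, first step: a rule yields linear predictions.* We may assume that $\kappa_T(\Theta)$ is finite. Fix $\kappa>\kappa_T(\Theta)$ and put $H=64\kappa/\rho$. We claim that every nonempty $U$ with $|U|\le T$ admits coefficients $b_{xy}$ such that

$$\sum_{x\in U}\Big(\theta(x)-\sum_{y\in U\setminus\{x\}}b_{xy}\,\theta(y)\Big)^2\le H\qquad\text{for all }\theta\in\Theta. \tag{11}$$

Let $j=|U|$ and $T'=\lceil j/2\rceil$, and take a rule of cost at most $\kappa$. The sample space is finite, so all probabilities are smooth in $\alpha$. Since the cost is finite, $N^O$ and $N^I$ have the same law at $\alpha=0$. With $\lambda=\rho/(1+\rho)$, define

$$a=\frac{T'\lambda(1-\lambda)}{j},\qquad S_y=\sum_t(I_t-\lambda)\mathbf 1\{x_t=y\},\qquad A_{xy}=\mathbf E_0[N_x^OS_y].$$

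Here $a\ge\rho/4$, because $\rho\le1/e$. The score at $\alpha=0$ is $\sum_y\theta(y)S_y$, and so

$$\mathbf E_\alpha N^O-\mathbf E_\alpha N^I=\alpha(A-a\,\mathrm{Id})\theta+O(\alpha^2).$$

We also have $\operatorname{Cov}_0(N^I)\preceq(T'\lambda/j)\,\mathrm{Id}\preceq2a\,\mathrm{Id}$. For any vector $z$, the variational inequality for the divergence gives

$$\mathrm{KL}(N^O\|N^I)\ge\alpha\,\mathbf E_\alpha\langle z,N^O\rangle-\log\mathbf E_\alpha e^{\alpha\langle z,N^I\rangle}\ge\alpha^2\big(\langle z,(A-a\,\mathrm{Id})\theta\rangle-a\|z\|_2^2\big)+o(\alpha^2).$$

Put $W=\mathrm{Id}-A/a$. Optimizing over $z$ shows that $\|W\theta\|_2^2\le4\kappa/a\le H/4$.

We now use the fact that only training points can be kept. The count $N_x^O$ is at most the number of training points at $x$, and $S_x\le N_x^I$. Therefore

$$A_{xx}\le\mathbf E_0[N_x^ON_x^I]\le\frac{T'(T'-1)\lambda(1-\lambda)}{j^2}\le\frac a2 .$$

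Thus $W_{xx}\ge1/2$. Dividing each row of $W$ by its diagonal entry proves (11).

*Lower bound, second step: linear predictions yield a kernel.* We pass from determinants to the factorization norm as Matoušek et al. [2020] do in discrepancy theory. Fix $U_0$ with $|U_0|\le T$ and finitely many members of $\Theta$. Let $G$ be the matrix of their values on $U_0$, and let $q,p$ be probability vectors on its rows and columns. Put $\Gamma=G^\top\operatorname{diag}(q)\,G$. This is the Gram matrix of the columns of $G$ in $L_2(q)$.

Let $U\subseteq U_0$ have $j$ elements, and average (11) over $q$. Some column $x\in U$ then has squared distance at most $H/j$ from the span of the other columns in $U$. Hence $\det\Gamma_U\le(H/j)\det\Gamma_{U\setminus\{x\}}$. By induction, $\det\Gamma_U\le H^j/j!$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values in Theorem 10. The $j$th elementary symmetric function of their squares is the sum of the principal minors of order $j$ of $\operatorname{diag}(p)^{1/2}\,\Gamma\operatorname{diag}(p)^{1/2}$. Therefore

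$$\sigma_j^{2j}\le\sum_{|U|=j}\det\Gamma_U\prod_{x\in U}p_x\le\frac{H^j}{(j!)^2}.$$

This gives $\sigma_j\le e\sqrt H/j$. At most $T$ singular values are nonzero, so Theorem 10 yields

$$\gamma_2(G)\le R:=e\sqrt H\log(eT).$$

Consequently there is a kernel matrix $K$ on $U_0$, with diagonal at most one, such that $\theta\theta^\top\preceq R^2K$ for each of the chosen $\theta$. These are closed conditions on a compact set of matrices. By the finite intersection property, a single $K$ satisfies them for all $\theta\in\Theta$. Finally, $\theta\theta^\top\preceq R^2K$ says exactly that $\theta$ has norm at most $R$ for the kernel $K$. Hence

$$\gamma_T(\Theta)^2\le64e^2\,\kappa\log^2(eT)/\rho .$$

Since $64e^2<500$, letting $\kappa\downarrow\kappa_T(\Theta)$ completes the proof. ∎
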